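# Minimizing a Sum of Convex Functions by Resolvents on Admissible CAT(1) Spaces: Strong Convergence and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a sum of finitely many proper lower semicontinuous convex functions on a complete CAT(1) space in which all distances are less than $\pi/2$. We assume that the sum attains a finite minimum, but we assume no common minimizer, compactness, continuity, or constraint qualification. Given upper bounds that converge to the optimal value, a Halpern-type scheme built from convex combinations of the individual resolvents converges strongly to the minimizer nearest to the anchor. Without such bounds, we obtain the same conclusion under a step size condition that depends on the functions, provided that the diameter is less than $\pi/2$ or the parameters are small. Some information of this kind is unavoidable. Already for two functions on a spherical disc or on the Euclidean plane, no deterministic algorithm using resolvents and local information on the functions converges to a minimizer for every solvable problem.

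**Keywords:** geodesic space; sum of convex functions; resolvent; Halpern iteration; strong convergence; splitting algorithm

## 1. Introduction

We consider minimizing a sum $f=f^0+\dots+f^N$ of convex functions on a geodesic space by using the resolvent of each summand separately. Kasahara and Kimura [1] treated the case in which the summands have a common minimizer. They combined the resolvents by repeated convex combinations and proved that a scheme of Halpern's type [2] converges in a complete CAT(1) space. However, a common minimizer rarely exists in problems such as computing a mean or minimizing under constraints. We ask whether this hypothesis can be removed.

In a Hilbert space, splitting methods for sums go back to Passty [3] and Lions and Mercier [4]. Their convergence theorems assume that the sum of the subdifferentials has a zero, which is stronger than the existence of a minimizer. Ryu, Liu, and Yin [5] studied what remains true for the Douglas–Rachford method without this assumption.

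In a CAT(0) space, Bačák [6] proved convergence of a splitting proximal point algorithm under local compactness. Pischke [7] recently removed local compactness and obtained weak convergence. For a positive curvature bound, Ohta and Pálfia [8] treated locally compact spaces. Espínola and Nicolae [9] treated compact spaces, using the resolvent of Kimura and Kohsaka [10], which we also use. All these results impose conditions of Lipschitz type on the summands. For a single function, strong convergence of a Halpern-type scheme in a CAT(1) space is due to Kimura and Kohsaka [11].

We work in a complete CAT(1) space in which all distances are less than $\pi/2$. The summands are arbitrary proper lower semicontinuous convex functions whose sum attains a finite minimum $f^*$. We prove three results.

- If upper bounds converging to $f^*$ are available, then a relaxed form of the scheme in [1] converges strongly to the minimizer of $f$ nearest to the anchor (Theorem 1).
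- The scheme in [1] itself, with vanishing resolvent parameters, has the same limit under a condition on a modulus $\gamma$ of the problem (Theorem 2). Here we assume that the diameter is less than $\pi/2$ or that the parameters are small. Parameters satisfying these conditions exist for every solvable problem.
- No deterministic algorithm that uses only resolvents and local information on the summands converges to a minimizer for every solvable problem, even for two functions in dimension two (Theorem 3).

To our knowledge, Theorems 1 and 2 are the first strong convergence theorems for splitting a general sum in a CAT(1) space without compactness or Lipschitz assumptions.

Several ideas come from earlier work. Using the optimal value to choose a step goes back to Polyak [12]. Conditions comparing an approximation error with a Tikhonov parameter appear in Attouch [13]. The subsequence argument in Lemma 9 is in the spirit of [14,15], and the proof of Theorem 3 uses a resisting oracle in the sense of Nemirovsky and Yudin [16].

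## 2. Preliminaries

For points $x,y$ of a CAT(1) space with $d(x,y)<\pi$ and $\alpha\in[0,1]$, we denote by $\alpha x\oplus(1-\alpha)y$ the point of the geodesic $[x,y]$ at distance $\alpha d(x,y)$ from $y$. A CAT(1) space is called *admissible* if all its distances are less than $\pi/2$. In Sections 2–4, $X$ is an admissible complete CAT(1) space. For a nonempty closed convex set $C\subset X$, the metric projection $P_C$ is well defined [17]. We write $s^+=\max\{s,0\}$, and we interpret $s/\sin s$ as $1$ at $s=0$.

**Lemma 1** (Kimura–Satô [18])**.** *For $x,y,z\in X$ and $t\in[0,1]$,*
$$\cos d(x,tz\oplus(1-t)y)\sin d(y,z)\ge\cos d(x,y)\sin((1-t)d(y,z))+\cos d(x,z)\sin(td(y,z)).$$

In particular, $\cos d(\cdot,x)$ is concave. The function $h(s)=(\arccos s)^2$ is decreasing and convex on $[0,1]$, because $h'(\cos D)=-2D/\sin D$. Hence $d(\cdot,x)^2$ is convex. For the same reason, $\Phi(d(\cdot,x))$ is convex, where
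$$\Phi(r)=\tan r\sin r=\frac1{\cos r}-\cos r.$$

We also use the estimate
$$d(ty\oplus(1-t)p,\;ty'\oplus(1-t)p)\le\frac{\pi t}{2}\,d(y,y')\tag{1}$$
for $p,y,y'\in X$ and $t\in[0,1]$. By the CAT(1) inequality, it suffices to check (1) on a hemisphere centered at $p$. There, the map that multiplies the radial coordinate $s$ by $t$ has a derivative of norm $\max\{t,\sin(ts)/\sin s\}\le\pi t/2$.

A sequence is *Δ-convergent* to $z$ if, for each of its subsequences $\{x_{n_i}\}$, the point $z$ is the unique minimizer of $\limsup_i d(x_{n_i},\cdot)$.

**Lemma 2** (Espínola–Fernández-León [17], Kimura–Kohsaka [10])**.** *Suppose that $\limsup_n d(x_n,z_0)<\pi/2$ for some $z_0\in X$. Then $\{x_n\}$ has a Δ-convergent subsequence. If $\{x_n\}$ is Δ-convergent to $z$, then $g(z)\le\liminf_n g(x_n)$ for every proper lower semicontinuous convex function $g$ on $X$.*

**Lemma 3** (Kimura–Kohsaka [10])**.** *Every proper lower semicontinuous convex function $g\colon X\to\,]-\infty,+\infty]$ is bounded below. For each $x\in X$, the function $g+\Phi(d(\cdot,x))$ has a unique minimizer.*

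This minimizer is denoted by $R_gx$, and $R_g$ is called the *resolvent* of $g$.

## 3. Lemmas for a Sum of Convex Functions

Throughout Sections 3 and 4, let $N\ge1$ and let $f^0,\dots,f^N$ be proper lower semicontinuous convex functions on $X$. We assume that $f=\sum_kf^k$ attains a finite minimum $f^*$, and we fix $u\in X$. Put
$$S=\operatorname*{argmin}_Xf,\qquad p=P_Su,\qquad\rho=d(u,p),\qquad K=1+f^*-\sum_{k=0}^N\inf f^k\in[1,\infty[.$$

The first lemma starts from the variational inequality for the resolvent in [9,10]. We convert it into an estimate for squared distances. The coefficient of the function values then no longer depends on the distance to the reference point, which allows us to add the estimates for different summands.

**Lemma 4.** *Let $g$ be a proper lower semicontinuous convex function on $X$, let $\tau>0$, and let $x,z\in X$ with $g(z)<\infty$. Put $y=R_{\tau g}x$ and $r=d(x,y)$. Then*
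$$d(y,z)^2\le d(x,z)^2-r^2\cos d(x,z)-\chi(r)\,\tau\,(g(y)-g(z)),\qquad\text{where }\chi(r)=\frac{2\cos r}{1+\cos^2r}.$$

**Proof.** Put $b=d(x,z)$ and $D=d(y,z)$. We first show that
$$\tau(g(y)-g(z))\le\Big(1+\frac1{\cos^2r}\Big)\frac D{\sin D}(\cos r\cos D-\cos b).\tag{2}$$
If $D=0$, both sides vanish. Otherwise, let $z_t=tz\oplus(1-t)y$. By Lemma 1,
$$\cos d(x,z_t)\ge c(t):=\frac{\cos r\sin((1-t)D)+\cos b\sin(tD)}{\sin D}>0.$$
The minimality of $y$ and the convexity of $g$ give
$$t\,\tau(g(y)-g(z))\le\Big(\frac1{c(t)}-c(t)\Big)-\Big(\frac1{c(0)}-c(0)\Big).$$
Dividing by $t$ and letting $t\downarrow0$, we obtain (2).

Since $h$ is convex,
$$b^2-D^2\ge\frac{2D}{\sin D}(\cos D-\cos b)=\frac2{\cos r}\,\frac D{\sin D}(\cos r\cos D-\cos b)+\frac{2D}{\sin D}\Big(\frac1{\cos r}-1\Big)\cos b.$$
By (2), the first term on the right is at least $\chi(r)\tau(g(y)-g(z))$. The second is at least $r^2\cos b$, because $1/\cos r\ge1+r^2/2$. □

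The function $\chi$ is decreasing on $[0,\pi/2[$ and satisfies $0<\chi(r)\le1$ and $1-\chi(r)\le r^2$.

Fix $a\in\,]0,\frac12]$ and sequences $\{\sigma_n^l\}\subset[a,1-a]$ for $l=0,\dots,N-1$. Define
$$w_n^k=\sigma_n^k\prod_{l<k}(1-\sigma_n^l)\quad(k<N),\qquad w_n^N=\prod_{l<N}(1-\sigma_n^l).$$
Then $\sum_kw_n^k=1$ and $w_n^k\ge a^N$. For $\lambda_n>0$, let $R_n^k$ be the resolvent of $(\lambda_n/w_n^k)f^k$. Following [1], we define
$$U_n^N=R_n^N\quad\text{and}\quad U_n^l=\sigma_n^lR_n^l\oplus(1-\sigma_n^l)U_n^{l+1}\quad(l=0,\dots,N-1).$$
For a sequence $\{x_n\}\subset X$, we use the notation
$$y_n^k=R_n^kx_n,\qquad r_n=\max_kd(x_n,y_n^k),\qquad F_n=\sum_kf^k(y_n^k),$$
$$E_n=\min\{F_n-f^*,1\},\qquad b_n=d(x_n,p).$$

**Lemma 5.** *We have $d(x_n,U_n^0x_n)\le r_n$ and*
$$d(U_n^0x_n,p)^2\le b_n^2-(a^N\cos b_n-K\lambda_n)r_n^2-\lambda_nE_n.$$

**Proof.** By the convexity of the squared distance, $d(U_n^0x_n,z)^2\le\sum_kw_n^kd(y_n^k,z)^2$ for every $z\in X$. Taking $z=x_n$ gives the first assertion. Taking $z=p$ and using Lemma 4, we obtain
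$$d(U_n^0x_n,p)^2\le b_n^2-a^Nr_n^2\cos b_n-\lambda_n\sum_k\chi(d(x_n,y_n^k))\,(f^k(y_n^k)-f^k(p)).$$
Adding constants to the functions changes neither the resolvents nor $E_n$ nor $K$. Thus we may assume that $\inf f^k=0$ for all $k$, so that $K=1+f^*$. The last sum is then at least
$$\chi(r_n)F_n-f^*\ge\chi(r_n)\min\{F_n,K\}-f^*\ge\min\{F_n,K\}-Kr_n^2-f^*=E_n-Kr_n^2.\qquad\square$$

**Lemma 6.** *Let $\{v_n\}$ and $\{z_n^k\}$, $k=0,\dots,N$, be sequences in $X$ with $d(v_n,z_n^k)\to0$ for every $k$. Suppose that $\limsup_nd(z_0,v_n)<\pi/2$ for some $z_0\in X$. Then there is $z\in X$ such that*
$$f(z)\le\limsup_n\sum_kf^k(z_n^k)\quad\text{and}\quad d(z_0,z)\le\limsup_nd(z_0,v_n).$$

**Proof.** By Lemma 2, a subsequence of $\{v_n\}$ is Δ-convergent to some $z$. The corresponding subsequence of each $\{z_n^k\}$ has the same Δ-limit. We apply Lemma 2 to each $f^k$ and add the inequalities, which is legitimate since each $f^k$ is bounded below. Applying it to $d(z_0,\cdot)^2$ gives the second inequality. □

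The following modulus measures how far the optimal value can drop when the summands are evaluated at different nearby points. For $\mathbf z=(z^0,\dots,z^N)\in X^{N+1}$, put
$$\Gamma(\mathbf z)=f^*-\sum_kf^k(z^k),\qquad|\mathbf z|=\max_{k,l}d(z^k,z^l),$$
and define
$$\gamma(\lambda)=\sup_{\mathbf z\in X^{N+1}}\Big(\Gamma(\mathbf z)-\frac{|\mathbf z|^2}{\lambda}\Big)\qquad(\lambda>0).$$
The function $\gamma$ is nondecreasing, and $0\le\gamma\le K$.

**Lemma 7.** *We have $\gamma(A\lambda)\le3A\gamma(\lambda)$ for all $A\ge1$ and $\lambda>0$. Moreover, $\gamma(\lambda)\to0$ as $\lambda\downarrow0$.*

**Proof.** For $t\in\,]0,1]$, let $\mathbf z_t$ have the components $tz^k\oplus(1-t)p$. By convexity and (1),
$$\Gamma(\mathbf z_t)\ge t\,\Gamma(\mathbf z)\quad\text{and}\quad|\mathbf z_t|\le\frac{\pi t}2|\mathbf z|.$$
With $t=4/(\pi^2A)$, this gives $\gamma(\lambda)\ge t\gamma(A\lambda)$, and the first assertion follows.

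Suppose that the second assertion fails. Then there are $c>0$ and $\mathbf z_j\in X^{N+1}$ with $\Gamma(\mathbf z_j)-j|\mathbf z_j|^2>c$ for all $j\in\mathbb N$. Since $\Gamma\le K$, we have $|\mathbf z_j|\to0$. The components of $(\mathbf z_j)_{1/2}$ lie within distance $\pi/4$ of $p$, their mutual distances tend to $0$, and $\Gamma((\mathbf z_j)_{1/2})\ge c/2$. Lemma 6 gives a point $z$ with $f(z)\le f^*-c/2$, a contradiction. □

Next, we estimate the step toward the anchor. Put
$$G(v)=\cos\rho-\cos d(u,v)\cos d(v,p)\in[-1,1],\qquad M_0=\arccos\Big(\frac{\cos\rho}2\Big)\in\Big]\rho,\frac\pi2\Big[.$$

**Lemma 8.** *Let $v\in X$, $\alpha\in[0,1]$, and $v'=\alpha u\oplus(1-\alpha)v$.*

(i) *There is $\theta\in[1,3]$ such that $d(v',p)^2\le d(v,p)^2-2\alpha\theta G(v)+3\alpha^2$.*

(ii) *If $d(v,p)^2\le b^2+\delta\alpha$, where $b\ge0$ and $\delta+3\alpha\le\cos\rho$, then $d(v',p)\le\max\{b,M_0\}$.*

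**Proof.** Put $L=d(u,v)$ and $D=d(v,p)$. In the spherical comparison triangle for $u,v,p$, let $\psi(\alpha)$ be the squared distance between the points corresponding to $v'$ and $p$. Then $d(v',p)^2\le\psi(\alpha)$, and the spherical law of cosines gives
$$\psi(0)=D^2,\qquad\psi'(0)=-2\frac L{\sin L}\frac D{\sin D}G(v).$$
On the unit sphere, the second derivative of the squared distance along a unit speed geodesic is at most $2$. Hence $\psi''\le2L^2$. Since $\pi^2/4<3$, assertion (i) follows.

If $D\le M_0$, then $d(v',p)^2\le\alpha\rho^2+(1-\alpha)D^2\le M_0^2$. If $D>M_0$, then $G(v)\ge(\cos\rho)/2$, and (i) gives
$$d(v',p)^2\le b^2+\alpha(\delta+3\alpha-\cos\rho)\le b^2.$$
This proves (ii). □

**Lemma 9.** *Let $\{\alpha_n\}\subset\,]0,1[$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Let $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)v_n$, where $d(x_n,v_n)\le r_n$. Suppose that there are $q_n\ge0$ and $\delta_n\to0$ with the following properties.*

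(A) *For all large $n$, $d(v_n,p)^2\le b_n^2-q_n+\delta_n\alpha_n$.*

(B) *Along every subsequence on which $q_n/\alpha_n$ is bounded, $r_n\to0$ and $\limsup F_n\le f^*$.*

*Then $\{x_n\}$ converges to $p$.*

**Proof.** By (A) and Lemma 8 (i), for all large $n$,
$$b_{n+1}^2\le b_n^2-\alpha_n\Big(\frac{q_n}{\alpha_n}+2\theta_nG(v_n)-\delta_n-3\alpha_n\Big),\qquad\theta_n\in[1,3].\tag{3}$$
Fix $\varepsilon\in\,]0,1[$. We claim that there is $c>0$ such that, for all large $n$,
$$b_n\ge\varepsilon\quad\text{implies}\quad b_{n+1}^2\le b_n^2-c\alpha_n.\tag{4}$$

Otherwise, (3) gives a subsequence along which $b_n\ge\varepsilon$ and
$$\limsup\Big(\frac{q_n}{\alpha_n}+2\theta_nG(v_n)\Big)\le0.\tag{5}$$
Along this subsequence $q_n/\alpha_n$ is bounded. By (B), we have $r_n\to0$ and $\limsup F_n\le f^*$. In particular, $\liminf d(v_n,p)\ge\varepsilon$.

We also have $\liminf d(u,v_n)\ge\rho$. If not, Lemma 6 with $z_0=u$ and $z_n^k=y_n^k$, applied to a further subsequence, would give a point $z\in S$ with $d(u,z)<\rho$. Therefore,
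$$\liminf G(v_n)\ge\cos\rho\,(1-\cos\varepsilon)>0,$$
which contradicts (5). This proves (4).

By (3), we also have $b_{n+1}^2\le b_n^2+\varepsilon^2$ for all large $n$. Since $\sum_n\alpha_n=\infty$, (4) shows that $b_n<\varepsilon$ for infinitely many $n$. From a sufficiently large such index on, induction gives $b_n^2\le2\varepsilon^2$. As $\varepsilon$ is arbitrary, $b_n\to0$. □

## 4. Iterative Schemes for a Sum of Convex Functions

We keep the assumptions and notation of Section 3. Let $\{\alpha_n\}\subset\,]0,1[$ and $\{\lambda_n\}\subset\,]0,\infty[$ satisfy
$$\lambda_n\to0,\qquad\frac{\alpha_n}{\lambda_n}\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{6}$$
For example, we may take $\alpha_n=1/(n+1)$ and $\lambda_n=1/\sqrt n$.

**Theorem 1.** *Let $X$ be an admissible complete CAT(1) space. Let $f^0,\dots,f^N$ be proper lower semicontinuous convex functions on $X$ whose sum attains a finite minimum $f^*$ on the set $S$. Assume (6), and let $\{\varphi_n\}$ be a real sequence with $\varphi_n\ge f^*$ and $\varphi_n\to f^*$. For given $u,x_1\in X$, define*
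$$e_n=r_n^2+(\varphi_n-F_n)^+,\qquad\beta_n=\min\Big\{1,\frac{\alpha_n}{\sqrt{\lambda_n}\,e_n}\Big\},$$
$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)\big(\beta_nU_n^0x_n\oplus(1-\beta_n)x_n\big),$$
*where $\beta_n=1$ if $e_n=0$. Then $\{x_n\}$ converges to $P_Su$.*

**Proof.** Let $v_n=\beta_nU_n^0x_n\oplus(1-\beta_n)x_n$. By Lemma 5, $d(x_n,v_n)\le r_n$. Since $\varphi_n\ge f^*$, we have
$$-E_n\le-E_n^++(\varphi_n-F_n)^+.$$
Lemma 5 and the convexity of $d(\cdot,p)^2$ give
$$d(v_n,p)^2\le b_n^2-\beta_n\big(a^Nr_n^2\cos b_n+\lambda_nE_n^+\big)+K\beta_n\lambda_ne_n.$$
By the definition of $\beta_n$, the last term is at most $K\sqrt{\lambda_n}\,\alpha_n$. Thus (A) holds with
$$q_n=\beta_n\big(a^Nr_n^2\cos b_n+\lambda_nE_n^+\big),\qquad\delta_n=K\sqrt{\lambda_n}.$$
By Lemma 8 (ii), $b_{n+1}\le\max\{b_n,M_0\}$ for all large $n$. Hence $\sup_nb_n<\pi/2$, and $\kappa:=a^N\inf_n\cos b_n$ is positive.

To verify (B), consider a subsequence on which $q_n\le C\alpha_n$. We treat two kinds of indices separately.

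If $\beta_n=1$, then $r_n^2\le C\alpha_n/\kappa$ and $E_n^+\le C\alpha_n/\lambda_n$. Both bounds tend to $0$ by (6). Hence $r_n\to0$ and $\limsup F_n\le f^*$ along these indices.

If $\beta_n<1$, then $e_n>0$ and $\beta_n=\alpha_n/(\sqrt{\lambda_n}e_n)$. Therefore,
$$r_n^2\le\frac C\kappa\sqrt{\lambda_n}\,e_n.$$
The sequence $\{e_n\}$ is bounded because $\{F_n\}$ is bounded below, so $r_n\to0$ along these indices. Moreover, $r_n^2<e_n$ for large $n$, which means that $F_n<\varphi_n$. Hence $\limsup F_n\le f^*$ again.

The conclusion follows from Lemma 9. □

In the next theorem, the iteration is that of [1] with a different choice of the resolvent parameters. It uses no function values.

**Theorem 2.** *Let $X$, $f^0,\dots,f^N$, and $S$ be as in Theorem 1. Assume (6) and*
$$\frac{\lambda_n\gamma(\lambda_n)}{\alpha_n}\to0.\tag{7}$$
*For given $u,x_1\in X$, let*
$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)U_n^0x_n.$$
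*There is $\eta>0$, depending only on $f^0,\dots,f^N$, $a$, $u$, and $x_1$, such that $\{x_n\}$ converges to $P_Su$ under either of the following conditions:*

(a) $\sup_{v,v'\in X}d(v,v')<\pi/2$;

(b) $\max\{\alpha_n,\ \lambda_n,\ \lambda_n\gamma(\lambda_n)/\alpha_n\}\le\eta$ *for every $n$.*

**Proof.** Let $M\in[0,\pi/2[$ and $\kappa=a^N\cos M$. Consider an index $n$ with $b_n\le M$ and $K\lambda_n\le\kappa/2$. By Lemma 5,
$$d(U_n^0x_n,p)^2\le b_n^2-\frac\kappa2r_n^2-\lambda_nE_n.$$
Suppose that $E_n<0$. The points $y_n^k$ have mutual distances at most $2r_n$. The definition of $\gamma(16\lambda_n/\kappa)$ and Lemma 7 give
$$-\lambda_nE_n=\lambda_n(f^*-F_n)\le\lambda_n\gamma\Big(\frac{16\lambda_n}\kappa\Big)+\frac\kappa4r_n^2\le\frac{48}\kappa\lambda_n\gamma(\lambda_n)+\frac\kappa4r_n^2.$$
Whatever the sign of $E_n$, we obtain
$$d(U_n^0x_n,p)^2\le b_n^2-q_n+\delta_n\alpha_n,\qquad q_n=\frac\kappa4r_n^2+\lambda_nE_n^+,\qquad\delta_n=\frac{48\lambda_n\gamma(\lambda_n)}{\kappa\alpha_n}.\tag{8}$$

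Under (a), let $M$ be the diameter of $X$. Then (8) holds for all large $n$.

For (b), let $M=\max\{d(x_1,p),M_0\}$ and choose $\eta>0$ with
$$K\eta\le\frac\kappa2\quad\text{and}\quad\Big(\frac{48}\kappa+3\Big)\eta\le\cos\rho.$$
If $b_n\le M$, then (8) holds, and Lemma 8 (ii) gives $b_{n+1}\le M$. By induction, (8) holds for every $n$.

In both cases, $\delta_n\to0$ by (7). If $q_n/\alpha_n$ is bounded along a subsequence, then $r_n^2=O(\alpha_n)$ and $E_n^+=O(\alpha_n/\lambda_n)$ along it, so (B) holds. We conclude by Lemma 9 with $v_n=U_n^0x_n$. □

Every solvable problem admits parameters as in Theorem 2. Indeed, for any $\alpha_n\to0$ with $\sum_n\alpha_n=\infty$, Lemma 7 shows that
$$\lambda_n=\alpha_n\big(\sqrt{\alpha_n}+\gamma(\sqrt{\alpha_n})\big)^{-1/2}$$
satisfies (6) and (7). Condition (b) then holds after discarding finitely many terms. For several large classes of problems, one fixed choice suffices. We write $i_C$ for the indicator function of a set $C$.

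**Corollary 1.** *Let $X$, $f^0,\dots,f^N$, and $S$ be as in Theorem 1, and suppose that the diameter of $X$ is less than $\pi/2$. Let*
$$\alpha_n=\frac1{n+1},\qquad\lambda_n=\frac{\log(n+1)}{n+1}.$$
*Then the sequence in Theorem 2 converges to $P_Su$ in each of the following cases:*

(i) *$f^1,\dots,f^N$ are Lipschitz;*

(ii) *$f^k=g^k+i_{C_k}$, where each $g^k$ is Lipschitz and convex, each $C_k$ is closed and convex, and there are $L>0$ and $\nu\in\,]0,1]$ such that $d(x,\bigcap_kC_k)\le L\max_kd(x,C_k)^\nu$ for all $x\in X$;*

(iii) *$X$ is a convex semialgebraic subset of a finite-dimensional unit sphere, and every $f^k$ has a semialgebraic epigraph.*

**Proof.** It suffices to show that $\gamma(\lambda)=O(\lambda^c)$ for some $c>0$, since this implies (7). We only need to consider those $\mathbf z$ with $\Gamma(\mathbf z)>-\infty$.

In case (i), $\Gamma(\mathbf z)\le f(z^0)-\sum_kf^k(z^k)=O(|\mathbf z|)$. Thus $\gamma(\lambda)=O(\lambda)$.

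In case (ii), the projection of $z^0$ onto $\bigcap_kC_k$ is within distance $O(|\mathbf z|^\nu)$ of every $z^k$. Evaluating $f$ at this projection gives $\Gamma(\mathbf z)=O(|\mathbf z|^\nu)$. Thus $\gamma(\lambda)=O(\lambda^{\nu/(2-\nu)})$.

In case (iii), define $\tilde\gamma$ in the same way as $\gamma$, with the chordal distance in place of $d$. Then
$$\gamma(\lambda)\le\tilde\gamma(\lambda)\le\gamma(\pi^2\lambda/4).$$
The function $\tilde\gamma$ is semialgebraic, and it tends to $0$ as $\lambda\downarrow0$ by Lemma 7. Every such function of one variable is $O(\lambda^c)$ for some $c>0$ [19]. □

The upper bounds in Theorem 1 can sometimes be generated by the algorithm itself.

**Corollary 2.** *In the setting of Theorem 1, suppose that $X$ has a countable dense subset $Q$ and that $f^1,\dots,f^N$ are real-valued and continuous. Let $\{(z_j,\tau_j)\}$ enumerate $Q\times\{1,\frac12,\frac13,\dots\}$. Then Theorem 1 applies with $\varphi_n=\min_{j\le n}f(R_{\tau_jf^0}z_j)$.*

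**Proof.** The sequence $\{\varphi_n\}$ is real, nonincreasing, and bounded below by $f^*$. For $\tau=1/m$, choose $z\in Q$ with $\Phi(d(p,z))\le\tau^2$, and put $y=R_{\tau f^0}z$. Comparing $y$ with $p$ in the definition of the resolvent gives
$$f^0(y)\le f^0(p)+\tau\quad\text{and}\quad\Phi(d(y,z))\le K\tau+\tau^2.$$
Thus $y\to p$ as $m\to\infty$. By the continuity of $f^1,\dots,f^N$, we have $\limsup_mf(y)\le f^*$. Hence $\varphi_n\to f^*$. □

## 5. Nonexistence of a Universal Scheme

Theorem 1 uses information about $f^*$, and Theorem 2 uses information about $\gamma$. Corollary 2 needs neither, but it allows only one discontinuous summand. We now show that no scheme can handle two arbitrary summands without additional information.

By an *algorithm* we mean a deterministic rule of the following kind. At step $n$, it asks one question, chosen as a function of the previous answers. It then outputs a point $x_n\in X$, chosen as a function of the first $n$ answers. Two types of questions are allowed.

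- Given $k$, $\tau>0$, and $x\in X$, it may ask for $R_{\tau f^k}x$.
- Given $k$ and $x\in X$, it may ask for the germ of $f^k$ at $x$. The germ determines the value and all derivatives or subgradients at $x$.

We impose no restriction on memory or computability. Schemes that ask finitely many questions per iteration are included, since outputs may be repeated.

**Theorem 3.** *Let $X$ be a closed ball of radius $\pi/5$ in $\mathbb S^2$. For every algorithm, there are proper lower semicontinuous convex functions $f^0,f^1$ on $X$ such that $f^0+f^1$ attains a finite minimum, but the outputs do not converge to a minimizer. The same holds for $X=\mathbb R^2$ with the usual resolvent $R_gx=\operatorname{argmin}_y\{g(y)+\frac12\|y-x\|^2\}$.*

**Proof.** *Step 1: A family of problems.* Let $o,e,e'$ be an orthonormal basis of $\mathbb R^3$, where $o$ is the center of $X$. For $x\in X$ and $s\in[0,\frac1{10}]$, put
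$$\xi(x)=\frac{\langle x,e\rangle}{\langle x,o\rangle},\qquad\ell_s(x)=\langle x,e-so\rangle=\langle x,o\rangle(\xi(x)-s).$$
Here $\frac12\le\langle x,o\rangle\le1$. Along unit speed geodesics, $\ell_s''=-\ell_s$. Hence $\ell_s$ is concave on the convex set $\{\xi\ge s\}$ and convex on the convex set $\{\xi\le s\}$.

For $m\ge1$, put
$$q_m=o\cos\tfrac12+(-1)^me'\sin\tfrac12,\qquad\psi_m(x)=1-\langle x,q_m\rangle,$$
$$B^{(m)}=1-2^{1-m}+2^{-m}\psi_m,$$
and let $B^{(0)}=0$. Each $\psi_m$ is convex on $X$ and takes values in $[0,1]$. Thus the functions $B^{(m)}$ are convex and $1$-Lipschitz, and they increase uniformly to $1$.

A *code* is an infinite sequence of letters from $\{\text{left},\text{right}\}\times\{\text{keep},\text{switch}\}$. Given a code, let $I_0=[0,\frac1{10}]$. Let $I_j$ be the closed left or right third of $I_{j-1}$, according to the $j$th letter. Write $I_j=[s_j,s_j']$, and let $s_\infty$ be the common point of these intervals. Let $B_j=B^{(m)}$, where $m$ is the number of switches among the first $j$ letters, and let $B=\lim_jB_j$. Define
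$$f^0(x)=\sup_{j\ge0}\big(B_j(x)-2^{-j}-2^j\ell_{s_j}(x)\big)\quad\text{if }\xi(x)\ge s_\infty,$$
$$f^1(x)=\sup_{j\ge0}\big(-2^{-j}+2^j\ell_{s_j'}(x)\big)\quad\text{if }\xi(x)\le s_\infty,$$
and let each function be $+\infty$ elsewhere. Each term is continuous, convex, and at most $1$ on the indicated set. Hence $f^0$ and $f^1$ are proper, lower semicontinuous, and convex.

Their domains meet in the segment $Z=\{x\in X:\xi(x)=s_\infty\}$. On $Z$, we have $0\le\ell_{s_j}\le3^{-j}$ and $-3^{-j}\le\ell_{s_j'}\le0$. It follows that $f^0=B$ and $f^1=0$ on $Z$. Thus $f^0+f^1$ attains a finite minimum for every code.

Suppose that the code has exactly $m$ switches, where $1\le m<\infty$. Then the unique minimizer is the point of $Z$ nearest to $q_m$. It lies within distance $\frac1{10}$ of $q_m$, because the normalization of $q_m+s_\infty\cos\frac12\,e$ belongs to $Z$ and lies within that distance.

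*Step 2: Resolvents take no values in $Z$.* Let $z\in Z$. Choose $z'\in X$ with $\xi(z')>s_\infty$, and put $c=\ell_{s_\infty}(z')>0$ and $z_t=tz'\oplus(1-t)z$. By concavity,
$$\ell_{s_j}(z_t)\ge\ell_{s_\infty}(z_t)\ge ct.$$
We also have $B_j(z_t)\le B(z)+2t$. Therefore,
$$\frac{f^0(z_t)-f^0(z)}t\le2-\inf_{j\ge0}\Big(\frac{2^{-j}}t+2^jc\Big)\le2-2\sqrt{\frac ct}\to-\infty\qquad(t\downarrow0).$$
Since $\Phi(d(\cdot,x))$ is Lipschitz on $X$, the point $z$ does not minimize $\tau f^0+\Phi(d(\cdot,x))$ for any $x$ and $\tau$. The same argument applies to $f^1$, with $\xi(z')<s_\infty$.

*Step 3: Germs outside $Z$ depend on finitely many letters.* Fix a code and a point $x\in X\setminus Z$. Choose $J$, $\varepsilon>0$, and a neighborhood $V$ of $x$ such that $\xi(V)$ lies on one side of $I_J$, at distance at least $\varepsilon$ from it.

Consider any code with the same first $J$ letters. One of its two functions is $+\infty$ on $V$. In the supremum defining the other, the term with index $j\ge J$ is at most $1-2^{j-1}\varepsilon$ on $V$, whereas the term with index $0$ is at least $-3$. Hence there is $J'\ge J$, depending only on $J$ and $\varepsilon$, such that the first $J'$ letters determine both functions on $V$.

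*Step 4: Settling one more answer.* Fix an algorithm. We say that a finite word *settles $n$ answers* if the first $n$ answers are the same for all codes beginning with this word. We claim that such a word has a proper extension, with no additional switch, that settles $n+1$ answers.

The $(n+1)$st question is the same for all codes beginning with the word. Suppose first that it asks for a germ at $x$. Since the left and right thirds of an interval are disjoint, we can append one letter without a switch so that the new interval does not contain $\xi(x)$. Complete the word to any code without further switches. Then $x\notin Z$, and by Step 3 a long initial segment of this code settles the answer.

Suppose next that the question asks for $R_{\tau f^k}x$. Complete the word to any code without further switches, and let $y$ be the answer for this code. By Step 2, $y\notin Z$. By Step 3, all codes sharing a long initial segment with it give the same function $f^k$ near $y$. For each of them, $y$ is a local minimizer of the convex function $\tau f^k+\Phi(d(\cdot,x))$, and hence it is the global minimizer. This proves the claim.

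*Step 5: Oscillation.* Suppose that the algorithm converges to a minimizer for every code. Let $W_0$ be the empty word and let $n_0=0$. Assume that we have a word $W_{m-1}$ with exactly $m-1$ switches that settles $n_{m-1}$ answers.

Append a letter with a switch, and then apply Step 4 repeatedly. We obtain a code with exactly $m$ switches such that, for every $n$, some initial segment settles $n$ answers. For this code the outputs converge to the unique minimizer, which lies within distance $\frac1{10}$ of $q_m$. Choose $n_m>n_{m-1}$ with $d(x_{n_m},q_m)<\frac15$. Let $W_m$ be an initial segment of this code that contains the $m$th switch and settles $n_m$ answers.

The words $W_m$ extend one another and define a code. For this code, $d(x_{n_m},q_m)<\frac15$ for every $m$. Since $d(q_m,q_{m+1})=1$, the outputs do not converge. This is a contradiction.

*Step 6: The plane.* In $\mathbb R^2$, carry out the construction on the disc of radius $\pi/5$ centered at the origin, and let both functions be $+\infty$ outside it. Let $\xi$ be the first coordinate, and put
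$$\ell_s=\xi-s,\qquad q_m=(0,(-1)^m/2),\qquad\psi_m(x)=\tfrac12\|x-q_m\|^2.$$
The convexity properties and the bounds used in Steps 1–5 hold for these functions, and the usual quadratic penalty is convex and Lipschitz on the disc. The same proof applies. □

## 6. Applications to the Image Recovery Problem

The image recovery problem asks for a point in the intersection of finitely many closed convex sets [20]. The results in [1] find such a point. Our results find a feasible point that also minimizes a sum of convex data terms. For example, the terms $d(\cdot,z_k)^2$ give a constrained mean of observed points $z_k$. Such terms have no common minimizer unless all the observations coincide.

The resolvent of $\tau i_C$ is $P_C$ for every $\tau>0$. Thus Theorem 1 and Corollary 1 (ii) give the following result.

**Theorem 4.** *Let $X$ be an admissible complete CAT(1) space and let $0\le m<N$. Let $g^0,\dots,g^m$ be proper lower semicontinuous convex functions on $X$, and let $C_{m+1},\dots,C_N$ be closed convex sets with nonempty intersection $C$. Suppose that $\sum_kg^k$ attains a finite minimum $g^*$ over $C$, and let $S$ be the set of its minimizers in $C$. Define $U_n^0$ as in Section 3, with*
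$$R_n^k=R_{(\lambda_n/w_n^k)g^k}\quad(k\le m),\qquad R_n^k=P_{C_k}\quad(k>m).$$

(i) *Assume (6), and let $\varphi_n\ge g^*$ satisfy $\varphi_n\to g^*$. Then the sequence in Theorem 1, with $F_n=\sum_{k\le m}g^k(R_n^kx_n)$, converges to $P_Su$.*

(ii) *Suppose that the diameter of $X$ is less than $\pi/2$, that every $g^k$ is Lipschitz, and that $d(x,C)\le L\max_kd(x,C_k)^\nu$ on $X$ for some $L>0$ and $\nu\in\,]0,1]$. Then the sequence in Theorem 2, with the parameters of Corollary 1, converges to $P_Su$.*

In (i), no regularity of the intersection is required. In particular, the sets may be tangent to one another and may have empty interiors.

## 7. Conclusions

We studied repeated convex combinations of resolvents on an admissible complete CAT(1) space when the functions need not have a common minimizer. With the resolvent parameters $\lambda_n/w_n^k$, these combinations can be used to minimize the sum. The limit does not depend on the weights or on the order in which the convex combinations are taken.

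In Theorem 1, upper bounds converging to the optimal value give strong convergence for every problem whose sum attains a finite minimum. In Theorem 2, these bounds are replaced by condition (7) on the parameters, together with a bound on the diameter or smallness of the parameters.

Theorem 3 shows that the existence of a minimizer alone is not enough for any deterministic scheme based on resolvents and local information, even in the Euclidean plane. We have not treated randomized algorithms or rates of convergence.
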